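# OPTIMAL DIMENSION-FREE RATES FOR CONVEX-CONCAVE SUPREMUM FUNCTIONS AND THEIR MOREAU ENVELOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f=\sup_{c\in\mathcal C}f_c$, where $f_c(x)$ is convex in $x$ and concave in $c$, and both variables range over convex subsets of Hilbert spaces. We consider methods that treat one variable at a time, and we allow a query to reveal a whole member $f_c$ and a whole function $c\mapsto f_c(x)$. Up to absolute constants, we determine the best dimension-free rate at which such methods can minimize $f$, or compute its Moreau envelope and proximal mapping. If the mixed differences of the family are bounded by a modulus $\omega$, and the sets have diameters at most $R$ and $D$, the optimal worst-case minimization error after $T$ rounds is of order $\omega(R/\sqrt T,D/\sqrt T)$. A proximal scheme that does not know $\omega$ attains this rate. The lower bound holds for randomized methods with $M$ queries per round, in a dimension polynomial in $T$ and $\log M$. In particular, $1$-Lipschitz families on sets of unit diameter require order $\varepsilon^{-2}$ rounds in the worst case. On this class, proximal, best-response and cutting-set methods cannot improve on the rate of the subgradient method.

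**Key words.** Moreau envelope, supremum function, oracle complexity, decomposition methods, robust optimization, semi-infinite programming.

**AMS subject classifications.** 90C25; 90C34; 90C47; 90C60

## 1. Introduction.

A supremum function $f=\sup_{c\in\mathcal C}f_c$ is usually much harder to handle than its members. In robust and semi-infinite optimization, one can often solve the problem attached to a fixed scenario $c$, and find the worst scenario for a fixed decision $x$. Many algorithms alternate between subproblems of these two kinds. Exchange and cutting-set methods [3, 14] and oracle-based robust optimization [2] are examples.

Pérez-Aros and Vilches [21] showed that the Moreau envelope decomposes in the same way. When $c\mapsto f_c(x)$ is concave and $f$ is proper,

$$\mathrm e_\lambda f=\sup_{c\in\mathcal C}\mathrm e_\lambda f_c. \tag{1.1}$$

Under compactness and semicontinuity assumptions, the proximal point of $f$ is moreover that of any member attaining the supremum. They proposed these formulas as a basis for algorithms, and this has been carried out for structured families in [4, 12]. The formulas leave a quantitative question open: how many subproblems are needed to find a good index? For sums, the analogous question has an encouraging answer. Proximal access to a fixed number of Lipschitz summands lowers the complexity from $\varepsilon^{-2}$ to $\varepsilon^{-1}$ (see [24]).

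The known lower bounds do not settle the question for suprema. The nonsmooth examples of Nemirovski and Yudin [18] are hard only for local oracles, and one exact subproblem solves them. Bilinear examples on Euclidean balls give errors of order $1/T$ [15, 20]. Related examples give bounds for proximal and distributed methods under span assumptions [13, 26], and the deterministic complexity of matrix games over a simplex was determined, up to logarithms, in [10, 11]. For Lipschitz families with exact subproblems in both variables, we know of no earlier result that narrows the gap between $1/T$ and $1/\sqrt T$.

We close this gap, and we do so for every degree of regularity. Suppose that

$$|f_c(x)-f_c(x')-f_{c'}(x)+f_{c'}(x')|\le\omega(\|x-x'\|,\|c-c'\|), \tag{1.2}$$

where $\omega$ is nondecreasing and subadditive in each variable. On convex sets of diameters at most $R$ and $D$, with no restriction on the dimension, the best worst-case error after $T$ rounds is of order

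$$\omega\big(R/\sqrt T,\;D/\sqrt T\big).$$

We obtain an equally sharp formula for the evaluation of (1.1) and of the proximal mapping. The lower bounds allow randomization, parallel queries, unlimited computation and complete knowledge of every queried member.

The lower bounds are the main contribution. They start from the game in which the player naming the larger number wins, whose difficulty is exploited in [7, 8, 25]. They also use Nemirovski's device of hidden directions with increasing offsets [16]. The obstacle is that a whole member of the family, known exactly, may expose all the hidden directions through arbitrarily small terms. We construct an explicit convex-concave function in which these terms cancel exactly, in both variables. The upper bounds adapt known ideas: a predictor-corrector step [5, 17], the treatment of nonsmoothness as an additive error [19, 23], and the step size rule of [6].

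Section 2 describes the families and the oracles. Section 3 contains the proximal scheme and its rates, and Section 4 the matching lower bounds. Section 5 applies the results to Lipschitz families, semi-infinite systems and repeated games. Some final comments delimit their scope.

## 2. Preliminaries.

### 2.1. Convex-concave families.

Let $\mathcal H$ and $\mathcal Z$ be real Hilbert spaces, and let $\Gamma_0(\mathcal H)$ be the class of proper, convex, lower semicontinuous functions on $\mathcal H$. For $g\in\Gamma_0(\mathcal H)$ and $\lambda>0$, we write

$$\mathrm e_\lambda g(x):=\min_{y\in\mathcal H}\Big(g(y)+\frac1{2\lambda}\|x-y\|^2\Big),$$

and denote the minimizer by $\mathrm P_\lambda g(x)$. Then $\nabla\mathrm e_\lambda g=(I-\mathrm P_\lambda g)/\lambda$ (see [1]). If $g$ is $\mu$-strongly convex, with $\mu\ge0$, and $y$ minimizes $g$, then

$$g(x)\ge g(y)+\tfrac\mu2\|x-y\|^2\quad\text{for all }x. \tag{2.1}$$

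The Euclidean unit ball of $\mathbb R^d$ is $\mathbb B$, and $\mathbb B_+:=\mathbb B\cap\mathbb R^d_+$.

Let $\mathcal Q\subset\mathcal H$ and $\mathcal C\subset\mathcal Z$ be nonempty closed convex sets with $\operatorname{diam}\mathcal C\le D$, where $D>0$. A *family* is a collection $(f_c)_{c\in\mathcal C}\subset\Gamma_0(\mathcal H)$ with common domain $\mathcal Q$, such that $c\mapsto f_c(x)$ is concave and upper semicontinuous for each $x\in\mathcal Q$. Since $\mathcal C$ is weakly compact, $f:=\sup_cf_c$ is finite on $\mathcal Q$.

### 2.2. Moduli.

DEFINITION 2.1. *A modulus is a function $\omega:\mathbb R_+^2\to\mathbb R_+$ that is nondecreasing and subadditive in each variable. A family has modulus $\omega$ if (1.2) holds for all $x,x'\in\mathcal Q$ and $c,c'\in\mathcal C$.*

We call the left side of (1.2) a *mixed difference*. It ignores terms that depend on one variable only. The least nondecreasing bound on the mixed differences of a family, when finite, is a modulus, as one sees by splitting segments.

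For $R,\lambda>0$ and an integer $T\ge1$, define

$$\omega_T:=\omega\Big(\frac R{\sqrt T},\frac D{\sqrt T}\Big),\qquad R_T:=\sup\Big\{r\ge0:\ r^2\le\lambda\,\omega\Big(\frac r{\sqrt T},\frac D{\sqrt T}\Big)\Big\}. \tag{2.2}$$

The first quantity will govern minimization when $\operatorname{diam}\mathcal Q\le R$. The second, which does not involve $R$, will govern the Moreau envelope.

LEMMA 2.2. *Let $\omega$ be a modulus, $r,s\ge0$ and $\rho,\sigma>0$. Then*

*a) $\omega(r,s)\le(1+r/\rho)(1+s/\sigma)\,\omega(\rho,\sigma)$;*

*b) $\omega(r,s)\ge\frac14\min\{1,r/\rho\}\min\{1,s/\sigma\}\,\omega(\rho,\sigma)$;*

*c) the supremum in (2.2) is finite and attained;*

*d) $\omega_{4T}\ge\omega_T/4$ and $R_{4T}\ge R_T/4$.*

*Proof.* For positive integers $k,l$, subadditivity gives

$$\omega(k\rho,l\sigma)\le kl\,\omega(\rho,\sigma). \tag{2.3}$$

Together with monotonicity, this proves a). Exchanging the two pairs in a) proves b). By a), $\omega$ grows at most linearly in its first variable, so $R_T$ is finite. Monotonicity shows that the supremum is attained. Finally, d) follows from (2.3) with $(k,l)=(2,2)$ and $(k,l)=(8,2)$. ∎

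### 2.3. Oracles and algorithms.

We use two oracles.

*The slice oracle.* A query is a pair $(x,c)\in\mathcal Q\times\mathcal C$. The answer consists of the whole function $f_c$ on $\mathcal Q$ and the whole function $c'\mapsto f_{c'}(x)$ on $\mathcal C$.

*The subproblem oracle.* A primal query consists of indices $c_1,\dots,c_M\in\mathcal C$, a nonempty closed convex set $S\subset\mathcal Q$, and a continuous convex function $\Psi:\mathcal H\times\mathbb R^M\to\mathbb R$ that is nondecreasing in its last $M$ arguments. The answer is the least-norm solution $\hat x$, assumed to exist, of

$$\min_{x\in S}\Psi\big(x,f_{c_1}(x),\dots,f_{c_M}(x)\big), \tag{2.4}$$

together with the germ of $(x,c)\mapsto f_c(x)$ at each $(\hat x,c_j)$. A dual query is defined in the same way, after exchanging the variables and changing the sign of the family.

The subproblem oracle provides values, subgradients, best responses, proximal points of members and of their convex combinations, and solutions of the master problems $\min_x\max_jf_{c_j}(x)$.

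A *deterministic $(T,M)$-algorithm* works in $T$ rounds. In each round it makes at most $M$ queries, which are arbitrary functions of the earlier answers. Its output is an arbitrary function of all the answers. It may depend on $\mathcal Q$, $\mathcal C$, $\omega$ and $\lambda$. A *$(T,M)$-algorithm* is a random choice of a deterministic one.

## 3. A proximal scheme for supremum functions.

Fix $\mu\ge0$ and $\bar x\in\mathcal H$, and set $g_c:=f_c+\frac\mu2\|\cdot-\bar x\|^2$. When $\mu=0$, we assume that $\mathcal Q$ is bounded. Starting from any $(x_1,c_1)\in\mathcal Q\times\mathcal C$, and given $\gamma_t>0$ and $A_t,B_t\ge0$, consider

$$\begin{aligned}
y_t&\in\operatorname*{argmin}_{x\in\mathcal Q}\Big(\gamma_tg_{c_t}(x)+\tfrac{A_t}2\|x-x_t\|^2\Big),\\
c_{t+1}&\in\operatorname*{argmax}_{c\in\mathcal C}\Big(\gamma_tg_c(y_t)-\tfrac{B_t}2\|c-c_t\|^2\Big),\\
x_{t+1}&\in\operatorname*{argmin}_{x\in\mathcal Q}\Big(\gamma_tg_{c_{t+1}}(x)+\tfrac{A_t}2\|x-x_t\|^2\Big).
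\end{aligned} \tag{3.1}$$

These problems have solutions by weak compactness or strong convexity. Put $r_t:=\|x_{t+1}-y_t\|$, $s_t:=\|c_{t+1}-c_t\|$, and

$$\begin{aligned}
\Delta_t&:=f_{c_{t+1}}(y_t)-f_{c_{t+1}}(x_{t+1})-f_{c_t}(y_t)+f_{c_t}(x_{t+1}),\\
\delta_t&:=\Big(\gamma_t\Delta_t-\tfrac{A_t+\gamma_t\mu}2r_t^2-\tfrac{B_t}2s_t^2\Big)_+,\qquad S_t:=\sum_{j<t}\delta_j.
\end{aligned}$$

After $T$ iterations, let $\hat x$ and $\hat c$ be the averages of the points $y_t$ and $c_{t+1}$, $t\le T$, with weights $\gamma_t$. An iteration takes at most four queries to either oracle.

LEMMA 3.1. *For all $(x,c)\in\mathcal Q\times\mathcal C$,*

$$\begin{aligned}
\gamma_t\big(g_c(y_t)-g_{c_{t+1}}(x)\big)\le{}&\tfrac{A_t}2\|x-x_t\|^2-\tfrac{A_t+\gamma_t\mu}2\|x-x_{t+1}\|^2\\
&+\tfrac{B_t}2\big(\|c-c_t\|^2-\|c-c_{t+1}\|^2\big)+\delta_t.
\end{aligned} \tag{3.2}$$

*Moreover, suppose that there are $W\ge0$ and $\theta_t\in[0,1]$ with*

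$$\delta_t\le\big(W+(TW-S_t)\theta_t\big)_+\quad\text{for all }t\le T. \tag{3.3}$$

*Then $S_{T+1}\le2TW$.*

*Proof.* Applying (2.1) to the three problems in (3.1) gives

$$\begin{aligned}
\gamma_t\big(g_{c_t}(y_t)-g_{c_t}(x_{t+1})\big)&\le\tfrac{A_t}2\|x_{t+1}-x_t\|^2-\tfrac{A_t+\gamma_t\mu}2r_t^2,\\
\gamma_t\big(g_c(y_t)-g_{c_{t+1}}(y_t)\big)&\le\tfrac{B_t}2\big(\|c-c_t\|^2-\|c-c_{t+1}\|^2-s_t^2\big),\\
\gamma_t\big(g_{c_{t+1}}(x_{t+1})-g_{c_{t+1}}(x)\big)&\le\tfrac{A_t}2\big(\|x-x_t\|^2-\|x_{t+1}-x_t\|^2\big)-\tfrac{A_t+\gamma_t\mu}2\|x-x_{t+1}\|^2.
\end{aligned}$$

The left sides add up to $\gamma_t(g_c(y_t)-g_{c_{t+1}}(x)-\Delta_t)$, which proves (3.2). Next, (3.3) implies $S_{t+1}\le\max\{S_t,TW\}+W$. Hence $S_{t+1}\le(T+t)W$ by induction. ∎

We shall sum (3.2) with the help of the following consequence of summation by parts. If $0\le B_1\le\dots\le B_T$ and $0\le d_t\le D^2$, then

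$$\sum_{t\le T}B_t(d_t-d_{t+1})\le B_TD^2. \tag{3.4}$$

THEOREM 3.2. *Let the family have modulus $\omega$ and let $\operatorname{diam}\mathcal Q\le R$. Take $\mu=0$, $\gamma_t=1$, $A_t=S_t/R^2$ and $B_t=S_t/D^2$. Then, for every $T\ge1$,*

$$f(\hat x)-\min f\le f(\hat x)-\min f_{\hat c}\le8\,\omega_T.$$

*Proof.* Let $\theta_t:=\frac12(r_t^2/R^2+s_t^2/D^2)\in[0,1]$. By Lemma 2.2 a) and the inequality $(1+a)(1+b)\le2+a^2+b^2$,

$$\Delta_t\le\omega(r_t,s_t)\le2\omega_T(1+T\theta_t).$$

Thus (3.3) holds with $W=2\omega_T$. We sum (3.2) and apply (3.4) in both variables. By convexity in $x$ and concavity in $c$,

$$T\big(f_c(\hat x)-f_{\hat c}(x)\big)\le S_T+S_{T+1}\le8T\omega_T$$

for all $(x,c)\in\mathcal Q\times\mathcal C$. It remains to take the supremum. ∎

The next theorem is a quantitative form of (1.1). It allows $\mathcal Q$ to be unbounded.

THEOREM 3.3. *Let the family have modulus $\omega$ and let $\lambda>0$. Take $\mu=1/\lambda$, $\gamma_t=t$, $A_t=t(t-1)/(2\lambda)$ and $B_t=2S_t/D^2$. Then, for every $T\ge1$,*

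$$0\le\mathrm e_\lambda f(\bar x)-\mathrm e_\lambda f_{\hat c}(\bar x)\le\frac{32R_T^2}\lambda,\qquad\|\mathrm P_\lambda f(\bar x)-\mathrm P_\lambda f_{\hat c}(\bar x)\|\le8R_T.$$

*Proof.* Fix $\bar R>R_T$ and put $w:=\bar R^2/\lambda$, so that $\omega(\bar R/\sqrt T,D/\sqrt T)\le w$. For $t\le T$, let $a:=r_t\sqrt T/\bar R$ and $b:=s_t\sqrt T/D$. Since $A_t+\gamma_t\mu=A_{t+1}\ge t^2/(2\lambda)$, Lemma 2.2 a) yields

$$\begin{aligned}
\gamma_t\Delta_t-\tfrac{A_{t+1}}2r_t^2&\le wt\Big((1+a)(1+b)-\frac t{4T}a^2\Big)\\
&\le wt\Big(1+b+\frac Tt(1+b)^2\Big)\le4wT(1+b^2).
\end{aligned}$$

Hence (3.3) holds with $W=4wT$ and $\theta_t=s_t^2/D^2$.

When we sum (3.2), the terms in $x$ telescope, with $A_1=0$, and (3.4) bounds the terms in $c$. We obtain

$$\tfrac{T(T+1)}2\big(g_c(\hat x)-g_{\hat c}(x)\big)\le S_T+S_{T+1}\le16wT^2.$$

Now $\sup_cg_c(\hat x)\ge\mathrm e_\lambda f(\bar x)\ge\mathrm e_\lambda f_{\hat c}(\bar x)=\min g_{\hat c}$. Letting $\bar R\downarrow R_T$ gives the first assertion. For $p:=\mathrm P_\lambda f(\bar x)$, inequality (2.1) gives

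$$\frac1{2\lambda}\|p-\mathrm P_\lambda f_{\hat c}(\bar x)\|^2\le g_{\hat c}(p)-\min g_{\hat c}\le\mathrm e_\lambda f(\bar x)-\mathrm e_\lambda f_{\hat c}(\bar x),$$

and the second assertion follows. ∎

In both theorems, the parameters are chosen without knowledge of $\omega$ or $T$.

## 4. Optimality of the rates.

### 4.1. A convex-concave function with exact truncations.

For $\alpha,\beta\in\mathbb R^k_+$, put $a_0=b_0:=1$ and

$$a_m:=\min\{1,\alpha_1,\dots,\alpha_m\},\qquad b_m:=\min\{1,\beta_1,\dots,\beta_m\}\qquad(1\le m\le k).$$

Define

$$\Phi_k(\alpha,\beta):=\sum_{m=1}^kb_{m-1}(a_{m-1}-a_m)+\psi(a_k,b_k),\qquad\psi(a,b):=\int_0^a\min\{t,b\}\,dt. \tag{4.1}$$

One may read $a_m$ and $b_m$ as the probabilities that two independent players name a number at least $m$. The sum is then the probability that the first number is less than $k$ and does not exceed the second. The term $\psi$ produces the cancellation in part b) of the next lemma.

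LEMMA 4.1. *a) The function $\Phi_k$ takes values in $[0,1]$. It is convex and nonincreasing in $\alpha$, concave and nondecreasing in $\beta$, and $1$-Lipschitz in each variable for $\|\cdot\|_\infty$.*

*b) Let $1\le k<l$ and $\alpha,\beta\in\mathbb R^l_+$. If $\alpha_i,\beta_i\ge\min\{a_k,b_k\}$ for all $i>k$, then $\Phi_l(\alpha,\beta)=\Phi_k(\alpha,\beta)$, where the right side uses the first $k$ coordinates.*

*Proof.* a) The sum in (4.1) lies in $[0,1-a_k]$, and $\psi(a_k,b_k)\in[0,a_k]$. The function $\psi$ is convex in $a$ and concave in $b$.

For fixed $\beta$, expression (4.1) is therefore convex in $(a_1,\dots,a_k)\in[0,1]^k$. Its partial derivatives are

$$b_m-b_{m-1}\quad(m<k),\qquad\min\{a_k,b_k\}-b_{k-1}.$$

They are nonpositive, and their absolute values add up to at most $1$. For fixed $\alpha$, the expression is concave in $(b_1,\dots,b_k)\in[0,1]^k$, with partial derivatives

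$$a_m-a_{m+1}\quad(m<k),\qquad(a_k-b_k)_+.$$

They are nonnegative and add up to at most $1$. Since $a_m$ and $b_m$ are concave, nondecreasing and $1$-Lipschitz functions of $\alpha$ and $\beta$, assertion a) follows.

b) Suppose that $a_k\le b_k$. Then $a_m=a_k\le b_m$ for all $m\ge k$. The additional terms of the sum vanish, and $\psi(a_l,b_l)=a_k^2/2=\psi(a_k,b_k)$.

Suppose that $b_k\le a_k$. Then $b_m=b_k\le a_m$ for all $m\ge k$. The additional terms add up to

$$b_k(a_k-a_l)=\int_{a_l}^{a_k}\min\{t,b_k\}\,dt=\psi(a_k,b_k)-\psi(a_l,b_l).$$

In both cases $\Phi_l=\Phi_k$. ∎

We now extend $\Phi_k$ to the whole space. For $\alpha\in\mathbb R^k$, let

$$\nu(\alpha):=\max\{0,-\alpha_1,\dots,-\alpha_k\},\qquad\hat\alpha:=\alpha+\nu(\alpha)\mathbf 1\in\mathbb R^k_+,$$

where $\mathbf 1=(1,\dots,1)$. For $\alpha,\beta\in\mathbb R^k$, set

$$G_k(\alpha,\beta):=\Phi_k(\hat\alpha,\hat\beta)+\nu(\alpha)-\nu(\beta).$$

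PROPOSITION 4.2. *a) The function $G_k$ is convex in $\alpha$, concave and nondecreasing in $\beta$, and $3$-Lipschitz in each variable.*

*b) Let $1\le k<l$ and $\alpha,\beta\in\mathbb R^l$. If $\alpha_i,\beta_i\ge\max\{0,\min\{\alpha_k,\beta_k\}\}$ for all $i>k$, then $G_l(\alpha,\beta)=G_k(\alpha,\beta)$.*

*c) If $r=\|\alpha-\alpha'\|$ and $s=\|\beta-\beta'\|$ are Euclidean distances, then*

$$|G_k(\alpha,\beta)-G_k(\alpha',\beta)-G_k(\alpha,\beta')+G_k(\alpha',\beta')|\le12\min\{1,r\}\min\{1,s\}.$$

*Proof.* a) The Lipschitz bound in Lemma 4.1 gives

$$\begin{aligned}
\Phi_k(\hat\alpha,\hat\beta)+\nu(\alpha)&=\min_{t\ge\nu(\alpha)}\big(\Phi_k(\alpha+t\mathbf 1,\hat\beta)+t\big),\\
\Phi_k(\hat\alpha,\hat\beta)-\nu(\beta)&=\max_{t\ge\nu(\beta)}\big(\Phi_k(\hat\alpha,\beta+t\mathbf 1)-t\big).
\end{aligned}$$

Since $\nu$ is convex and nonincreasing, the first expression is convex in $\alpha$, and the second is concave and nondecreasing in $\beta$. For $\|\cdot\|_\infty$, the map $\nu$ is $1$-Lipschitz and $\alpha\mapsto\hat\alpha$ is $2$-Lipschitz. This gives the constant $3$ for that norm, and hence for the Euclidean norm.

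b) The later coordinates are nonnegative, so $\nu(\alpha)$ and $\nu(\beta)$ are determined by the first $k$ coordinates. If both vanish, Lemma 4.1 b) applies because $\min\{a_k,b_k\}\le\min\{\alpha_k,\beta_k\}$. Otherwise, one of the first $k$ coordinates of $\hat\alpha$ or $\hat\beta$ is zero. The lemma then applies to $(\hat\alpha,\hat\beta)$ with $\min\{a_k,b_k\}=0$.

c) Only $\Phi_k(\hat\alpha,\hat\beta)$ contributes to the mixed difference. By Lemma 4.1 a), its contribution is at most $\min\{2,4r,4s\}$. It remains to prove the bound $12rs$. The contribution of $\psi$ is at most $|a_k-a_k'|\,|b_k-b_k'|\le4rs$, so it suffices to bound that of the sum by $8rs$.

Call $(p_m)_{m=0}^k$ an *$r$-staircase* if $p_m=\xi_{j(m)}$ for some nondecreasing index map $j$ and some vector $\xi$ with $\|\xi\|\le r$. We claim that, for an $r$-staircase $p$ and an $s$-staircase $q$,

$$\Big|\sum_{m=1}^kq_{m-1}(p_{m-1}-p_m)\Big|\le2rs. \tag{4.2}$$

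Write $q_m=\zeta_{\ell(m)}$. Choose $0=m_0<\dots<m_h=k$ so that $\ell(m-1)$ has a constant value $\ell_i$ for $m_{i-1}<m\le m_i$, with the $\ell_i$ distinct. The sum equals

$$\sum_i\zeta_{\ell_i}\big(\xi_{j(m_{i-1})}-\xi_{j(m_i)}\big).$$

Discard the terms with $j(m_{i-1})=j(m_i)$. In the remaining terms, the indices $j(m_{i-1})$ are distinct, and so are the indices $j(m_i)$. Two applications of the Cauchy-Schwarz inequality prove (4.2).

Now let the first variable move along the segment $\alpha+t(\alpha'-\alpha)$, $t\in[0,1]$. The numbers $a_m$ attached to $\hat\alpha$ are continuous piecewise affine functions of $t$. Put $\hat\alpha_0:=1$, and let $j(m)$ be the least index attaining $a_m=\min_{0\le i\le m}\hat\alpha_i$. The map $j$ is nondecreasing in $m$, and it is locally constant in $t$ outside a finite set. For all but finitely many $t$,

$$\dot a_m=\dot\alpha_{j(m)}+\dot\nu\,\min\{1,j(m)\},\qquad\text{where }\dot\alpha_0:=0.$$

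Since $\|\dot\alpha\|=r$ and $|\dot\nu|\le r$, the sequence $\dot a$ is a sum of two $r$-staircases. Likewise, along the segment from $\beta$ to $\beta'$, the sequence $\dot b$ is a sum of two $s$-staircases. The mixed difference of the sum in (4.1) is

$$\Big|\int_0^1\!\!\int_0^1\sum_{m=1}^k\dot b_{m-1}(t')\big(\dot a_{m-1}(t)-\dot a_m(t)\big)\,dt\,dt'\Big|,$$

and it is at most $8rs$ by (4.2). ∎

### 4.2. A random family.

Fix $T,M\ge1$, and put

$$n:=T+1,\quad\tau:=\frac1{100(n+1)},\quad N:=\frac{16n}{\tau^2},\quad P:=\Big\lceil\frac{8n}{\tau^2}\ln(20M^2n^2)\Big\rceil,\quad d:=nPN.$$

Thus $d=O(T^7\log(2MT))$. Split the coordinates of $\mathbb R^d$ into $n$ blocks, each made of $P$ groups of $N$ coordinates. Choose one coordinate in every group, uniformly and independently. Let $u_i$ equal $P^{-1/2}$ on the chosen coordinates of block $i$, and zero elsewhere. The vectors $u_1,\dots,u_n$ are independent, orthonormal and nonnegative.

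LEMMA 4.3. *For every fixed $z\in\sqrt n\,\mathbb B$ and every $i$,*

$$\mathbb P\big(|\langle u_i,z\rangle|\ge\tau/2\big)\le\frac1{20M^2n^2}.$$

*Proof.* Let $z_g$ be the part of $z$ in group $g$ of block $i$, and let $X_g\in[0,\|z_g\|]$ be the absolute value of its chosen coordinate. Then $\sqrt P\,|\langle u_i,z\rangle|\le\sum_gX_g$, and

$$\mathbb E\sum_gX_g\le\frac{\sqrt{PN}\,\|z\|}N\le\frac{\sqrt P\,\tau}4.$$

By Hoeffding's inequality [9], a sum of independent variables with values in $[0,\|z_g\|]$ exceeds its mean by $t$ or more with probability at most $\exp(-2t^2/\sum_g\|z_g\|^2)$. For $t=\sqrt P\,\tau/4$, this is at most $\exp(-P\tau^2/(8n))$. ∎

For $x,y\in\mathbb R^d$ and $i\le n$, let

$$\alpha_i:=\langle u_i,x\rangle+i\tau,\qquad\beta_i:=\langle u_i,y\rangle+i\tau.$$

We append a constant coordinate, which depends on a bit $\chi$:

$$(\alpha_{n+1},\beta_{n+1}):=\begin{cases}(1,\,0.01)&\text{if }\chi=0,\\(0.01,\,1)&\text{if }\chi=1.\end{cases}$$

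Define

$$F^\chi(x,y):=G_{n+1}(\alpha,\beta),\qquad F_t(x,y):=G_t(\alpha,\beta)\quad(1\le t\le n).$$

These functions are convex-concave, and $F_t$ depends only on $u_1,\dots,u_t$. Since the $u_i$ are orthonormal, they inherit the Lipschitz and mixed-difference bounds of Proposition 4.2.

Let $K$ be either $\sqrt n\,\mathbb B_+$ or $\sqrt n\,\mathbb B$. Both sets contain $0$ and $\bar u:=\sum_iu_i$. Put

$$\varphi^\chi(x):=\max_{y\in K}F^\chi(x,y),\qquad a(x):=\min\{1,\alpha_1,\dots,\alpha_n\}.$$

LEMMA 4.4. *a) Let $1\le t\le n$. Suppose that $\min\{\langle u_t,x\rangle,\langle u_t,y\rangle\}\le\tau/2$, and that $\langle u_i,x\rangle,\langle u_i,y\rangle\ge-\tau/2$ for all $t<i\le n$. Then $F^\chi(x,y)=F_t(x,y)$.*

*b) For all $x$, we have $1-a(x)\le\varphi^0(x)\le1.01-a(x)$ and $\varphi^1(x)\ge0.99$. Moreover, $\varphi^0(\bar u)\le0.01$ and $\varphi^1(0)\le1$.*

*Proof.* a) We have $\min\{\alpha_t,\beta_t\}\le(t+\frac12)\tau$. All later coordinates are at least $(t+\frac12)\tau$, including the last ones because $0.01=(n+1)\tau$. Hence Proposition 4.2 b) applies.

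b) The function $G_{n+1}$ is nondecreasing in $\beta$, and it does not depend on $\beta_1,\dots,\beta_n$ once these are all at least $1$. The maximum is therefore attained at $y=\bar u$, where $b_0=\dots=b_n=1$.

If $a(x)\ge0$, then $\varphi^\chi(x)=1-a_{n+1}+\psi(a_{n+1},b_{n+1})$. For $\chi=0$, we have $a_{n+1}=a(x)$ and $0\le\psi\le0.01$. For $\chi=1$, we have $0\le a_{n+1}\le0.01$ and $\psi=a_{n+1}^2/2$, so $\varphi^1(x)\in[0.99,1]$.

If $a(x)<0$, then $\nu(\alpha)=-a(x)$ and $\hat\alpha$ has a zero coordinate. Thus $\varphi^\chi(x)=1-a(x)$ for both bits. Finally, $a(\bar u)=1$ and $a(0)\ge0$. ∎

We consider two settings:

- **(I)** the slice oracle, with $\mathcal Q$ and $\mathcal C$ positive multiples of $\mathbb B_+$;
- **(II)** the subproblem oracle, with $\mathcal Q$ and $\mathcal C$ positive multiples of $\mathbb B$.

In each setting, $K$ denotes the corresponding set of radius $\sqrt n$.

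PROPOSITION 4.5. *In either setting, apply a deterministic $(T,M)$-algorithm to $F^\chi$ on $K\times K$. With probability at least $0.9$ over $u_1,\dots,u_n$, its output is the same for both bits. If a designated part of the output is a point $\hat x\in K$, one can also require $a(\hat x)\le0.01$ on the same event.*

*Proof.* Extend the algorithm arbitrarily to sequences of answers that come from no family. Consider the *truncated run*, in which round $t$ is answered with $F_t$. This run does not depend on $\chi$.

The points that the algorithm submits in round $t$ depend only on $u_1,\dots,u_{t-1}$. We test them against every $u_i$ with $i\ge t$. In setting (II), the solutions returned in round $t$ depend only on $u_1,\dots,u_t$, and we test them against every $u_i$ with $i>t$. The point $\hat x$ depends only on $u_1,\dots,u_T$, and we test it against $u_n$. There are at most $2M^2n^2$ tests. By independence and Lemma 4.3, with probability at least $0.9$ every tested pair satisfies $|\langle u_i,z\rangle|<\tau/2$.

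We show that, on this event, the run on $F^\chi$ is the truncated run. Suppose that the two runs agree before round $t$, so that they make the same queries in that round.

In setting (I), a query $(x,y)$ satisfies $\langle u_t,x\rangle<\tau/2$ and $\langle u_t,y\rangle<\tau/2$. All the functions $\langle u_i,\cdot\rangle$ are nonnegative on $K$. By Lemma 4.4 a), $F^\chi=F_t$ on $\{x\}\times K$ and on $K\times\{y\}$. The answers therefore agree.

In setting (II), consider a primal query with indices $y_1,\dots,y_M$, and let $x^*$ be its answer for $F_t$. The tests are strict inequalities, so Lemma 4.4 a) gives $F^\chi=F_t$ near each $(x^*,y_j)$. Hence the two objectives in (2.4) agree near $x^*$. Both are convex, so $x^*$ also solves the subproblem for $F^\chi$. The two convex solution sets agree near $x^*$, so $x^*$ has least norm in both. The germs agree as well. Dual queries are treated in the same way.

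This completes the induction. Finally, $a(\hat x)\le\langle u_n,\hat x\rangle+n\tau\le0.01$. ∎

### 4.3. Lower bounds.

We can now prove the main result.

THEOREM 4.6. *Let $\omega$ be a modulus, let $R,D,\lambda>0$, and let $T,M\ge1$. In dimension $d=O(T^7\log(2MT))$, the following statements hold in each of the settings (I) and (II).*

*a) There are sets with $\operatorname{diam}\mathcal Q\le R$ and $\operatorname{diam}\mathcal C\le D$ that have the following property. For every $(T,M)$-algorithm with output $(\hat x,\hat v)\in\mathcal Q\times\mathbb R$, each of the inequalities*

$$f(\hat x)-\min f\ge10^{-3}\omega_T,\qquad|\hat v-\min f|\ge10^{-3}\omega_T$$

*holds with probability at least $2/5$ for some family with modulus $\omega$.*

*b) There are sets $\mathcal Q$ and $\mathcal C$, with $\operatorname{diam}\mathcal C\le D$, that have the following property. For every $(T,M)$-algorithm with output $(\hat p,\hat v)\in\mathbb R^d\times\mathbb R$, each of the inequalities*

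$$\|\hat p-\mathrm P_\lambda f(0)\|\ge10^{-4}R_T,\qquad|\hat v-\mathrm e_\lambda f(0)|\ge10^{-6}R_T^2/\lambda$$

*holds with probability at least $2/5$ for some family with modulus $\omega$.*

*If $\omega(r,s)=\min\{L_1r,L_2s\}$, the families can be taken $L_1$-Lipschitz in $x$ and $L_2$-Lipschitz in $c$ on $\mathcal Q\times\mathcal C$.*

*Proof.* We may assume that $\omega_T>0$ in a) and that $R_T>0$ in b). Let $\sigma:=D/(3\sqrt T)$. For $\rho,\kappa>0$ to be chosen, define

$$\mathcal Q:=\rho K,\qquad\mathcal C:=\sigma K,\qquad f_c(x):=\kappa F^\chi(x/\rho,c/\sigma)\quad(x\in\mathcal Q).$$

Since $\operatorname{diam}K\le2\sqrt n\le3\sqrt T$, we have $\operatorname{diam}\mathcal C\le D$. By Proposition 4.2 c) and Lemma 2.2 b), the family has modulus $\omega$ whenever

$$48\kappa\le\omega(\rho,\sigma). \tag{4.3}$$

Its Lipschitz constants are at most $3\kappa/\rho$ and $3\kappa/\sigma$, so (4.3) also gives the last assertion of the theorem.

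Take $\chi$ uniform and independent of the $u_i$. For each of the four inequalities, we show that every deterministic algorithm satisfies it with probability at least $0.45$. Since there are finitely many families, averaging over the randomness of the algorithm then proves the theorem. Proposition 4.5 applies after rescaling, and we work on the event that it provides.

a) Let $\rho:=R/(3\sqrt T)$ and $\kappa:=\omega_T/432$. Then $\operatorname{diam}\mathcal Q\le R$, and (2.3) gives (4.3). By Lemma 4.4 b),

$$\min f\le0.01\kappa\quad\text{if }\chi=0,\qquad\min f\ge0.99\kappa\quad\text{if }\chi=1. \tag{4.4}$$

For $\chi=0$, we also have $f(\hat x)\ge0.99\kappa$, so $\hat x$ has error at least $0.98\kappa$. The number $\hat v$ does not depend on $\chi$, so its error is at least $0.49\kappa$ for one of the two bits. Since $0.49\kappa\ge10^{-3}\omega_T$, this proves a).

b) Let

$$\rho:=\frac{R_T}{1500\sqrt T},\qquad\kappa:=\frac{10T\rho^2}\lambda=\frac{R_T^2}{225000\,\lambda}.$$

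By (2.3) and Lemma 2.2 c), $\omega(\rho,\sigma)\ge R_T^2/(4500\lambda)=50\kappa$. Thus (4.3) holds. For $x=\rho z$ with $z\in K$,

$$f(x)+\frac{\|x\|^2}{2\lambda}=\kappa\Big(\varphi^\chi(z)+\frac{\|z\|^2}{20T}\Big).$$

Let $z^\chi$ minimize the bracket on $K$, and let $v^\chi$ be its minimum.

For $\chi=0$, comparison with $\bar u$ gives $v^0\le0.01+n/(20T)\le0.11$. Therefore $a(z^0)\ge0.89$, and $\langle u_i,z^0\rangle\ge0.88$ for every $i$. It follows that $\|z^0\|\ge0.88\sqrt T$.

For $\chi=1$, we have $v^1\ge0.99$. Comparison with $0$ gives $\|z^1\|^2/(20T)\le0.01$, so $\|z^1\|\le0.45\sqrt T$.

The two values of $\mathrm e_\lambda f(0)$ thus differ by at least $0.88\kappa$. The two proximal points are at distance at least $0.43\rho\sqrt T$. Each output is the same for both bits, so for one bit it errs by at least half of the corresponding amount. Since $0.44\kappa\ge10^{-6}R_T^2/\lambda$ and $0.215\rho\sqrt T\ge10^{-4}R_T$, the proof is complete. ∎

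In view of Lemma 2.2 d), the rates in Theorems 3.2 and 3.3 are optimal up to absolute constants, for every modulus. If only the modulus is prescribed, the slice oracle can also be used on full balls.

COROLLARY 4.7. *Assertions a) and b) of Theorem 4.6 hold for the slice oracle with $\mathcal Q$ and $\mathcal C$ positive multiples of $\mathbb B$.*

*Proof.* Let $x^+$ and $x^-$ be the positive and negative parts of $x$. Before rescaling, replace $F^\chi$ by

$$\tilde F(x,y):=F^\chi(x^+,y^+)+3\|x^-\|_1-3\|y^-\|_1.$$

For $z\ge0$, we have $\|x-z\|_1=\|x^-\|_1+\|x^+-z\|_1$. Since $F^\chi$ is $3$-Lipschitz in each variable,

$$F^\chi(x^+,y^+)+3\|x^-\|_1=\min_{z\ge0}\big(F^\chi(z,y^+)+3\|x-z\|_1\big).$$

Hence $\tilde F$ is convex in $x$, and similarly it is concave in $y$. The modulus is preserved because $x\mapsto x^+$ is nonexpansive.

A slice query for $\tilde F$ at $(x,y)$ can be answered from the query $(x^+,y^+)$ in setting (I). The new supremum function is $\varphi^\chi(x^+)+3\|x^-\|_1$. It has the same minimum as before, and the same envelope and proximal point at $0$. Replacing $\hat x$ by $\hat x^+$ does not increase the error. An algorithm on balls therefore yields one at least as accurate in setting (I). ∎

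## 5. Applications to robust and semi-infinite programming.

### 5.1. Lipschitz and Hölder families.

We call a family *$(L_1,L_2)$-Lipschitz* if it is $L_1$-Lipschitz in $x$ and $L_2$-Lipschitz in $c$ on $\mathcal Q\times\mathcal C$. Below, the *optimal error* is the least error that a $(T,M)$-algorithm can guarantee with probability $2/3$, in the worst case over the dimension, the sets and the family. It is understood that $\operatorname{diam}\mathcal C\le D$ and, for minimization, that $\operatorname{diam}\mathcal Q\le R$.

COROLLARY 5.1. *Let $T\ge5$ and $M\ge1$. For $(L_1,L_2)$-Lipschitz families and either oracle, the optimal errors are, up to absolute constants,*

$$\begin{aligned}
&\frac{\min\{L_1R,\,L_2D\}}{\sqrt T}&&\text{for minimizing }f,\\
&\min\Big\{\frac{\lambda L_1^2}T,\ \frac{L_2D}{\sqrt T}\Big\}&&\text{for computing }\mathrm e_\lambda f(\bar x),\\
&\min\Big\{\frac{L_1}{\sqrt T},\ \frac{\sqrt{L_2D/\lambda}}{T^{1/4}}\Big\}&&\text{for computing }\nabla\mathrm e_\lambda f(\bar x).
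\end{aligned}$$

*Proof.* For $\omega(r,s)=\min\{L_1r,L_2s\}$, these three quantities are $\omega_T$, $R_T^2/\lambda$ and $R_T/\lambda$. Theorem 4.6 gives the lower bounds.

Every $(L_1,L_2)$-Lipschitz family has modulus $2\omega$, and doubling this $\omega$ at most doubles $R_T$. Theorems 3.2 and 3.3 give the upper bounds after $\lfloor(T-1)/4\rfloor$ iterations and one last query at $\hat c$. ∎

The subgradient method for $f$ has error of order $L_1R/\sqrt T$. The supergradient method for $c\mapsto\min f_c$ has error of order $L_2D/\sqrt T$. By Corollary 5.1, no method based on these oracles has a better dimension-free rate than the better of the two. This applies in particular to any method that smooths $f$ by (1.1) and accelerates the smoothed problem.

For $\omega(r,s)=Lr^as^b$ with $a,b\in[0,1]$, formula (2.2) gives

$$\omega_T=LR^aD^b\,T^{-(a+b)/2},\qquad R_T=\big(\lambda LD^b\,T^{-(a+b)/2}\big)^{1/(2-a)}.$$

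The case $a=b=1$ gives the familiar rates $1/T$ for minimization and $1/T^2$ for the envelope. For this class, they remain optimal against randomized parallel methods that see whole slices.

### 5.2. Semi-infinite systems.

Consider the system

$$x\in\mathcal Q,\qquad f_c(x)\le0\ \text{ for all }c\in\mathcal C.$$

The *$\varepsilon$-feasibility problem* is to distinguish $\min f\le-\varepsilon$ from $\min f\ge\varepsilon$. Put $\Lambda:=\min\{L_1R,L_2D\}$.

COROLLARY 5.2. *Consider $(L_1,L_2)$-Lipschitz families on sets of diameters at most $R$ and $D$, with $\Lambda>0$. The $\varepsilon$-feasibility problem is solved by $\lceil(16\Lambda/\varepsilon)^2\rceil$ iterations of (3.1) and one more query. If $T\le10^{-6}(\Lambda/\varepsilon)^2$, then, on the sets of Theorem 4.6 a), every $(T,M)$-algorithm errs with probability at least $2/5$ on some such family.*

*Proof.* By Theorem 3.2, $f(\hat x)\le0$ in the first case, whereas $f(\hat x)\ge\varepsilon$ in the second. For the lower bound, subtract $\kappa/2$ from the families in (4.4). Since $0.49\kappa\ge10^{-3}\Lambda/\sqrt T\ge\varepsilon$, a correct answer determines $\chi$. Proposition 4.5 gives the conclusion. ∎

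Thus the quadratic dependence on $1/\varepsilon$ in oracle-based robust optimization [2] cannot be improved for this class. This remains true if an exact worst-case oracle is available in addition to the nominal solver.

### 5.3. Repeated games.

Suppose that two players choose $(x_t,c_t)$ in round $t$ and then observe their whole payoff functions. The sum of their regrets is

$$\mathrm{Reg}_T:=\max_{c\in\mathcal C}\sum_{t\le T}f_c(x_t)-\min_{x\in\mathcal Q}\sum_{t\le T}f_{c_t}(x).$$

For smooth convex-concave games, suitable strategies keep this quantity bounded [22]. For Lipschitz games, no dimension-free improvement on $\sqrt T$ is possible, even if the players share their observations.

COROLLARY 5.3. *On the sets of Theorem 4.6 a) in setting (I), every pair of randomized strategies has $\mathrm{Reg}_T\ge10^{-3}\Lambda\sqrt T$, with probability at least $2/5$, for some $(L_1,L_2)$-Lipschitz family.*

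*Proof.* The two strategies form a $(T,1)$-algorithm with output $\hat x=\frac1T\sum_tx_t$. By convexity, $\mathrm{Reg}_T\ge T(f(\hat x)-\min f)$. Theorem 4.6 a) applies. ∎

## 6. Final comments.

For convex-concave families, the modulus of the mixed differences determines the dimension-free cost of passing from the members to their supremum. It gives the optimal rate for minimization, for the Moreau envelope and for the proximal mapping. Three proximal steps per iteration already attain these rates, up to constants.

The lower bounds have three limits. First, the dimension grows with $T$, and faster methods exist in a fixed dimension. Second, the hard families are not affine in $c$, so the bounds do not exclude better rates for structured classes such as those of [10]. Third, when Lipschitz constants are prescribed on full balls, the lower bound is proved for the subproblem oracle only. The extension in Corollary 4.7 preserves the modulus but enlarges those constants. We do not know whether inspecting whole slices can help in that case.
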